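\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sync}{\mathbin{|||}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\Amp}{\mathit{Amp}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\op}[1]{\textsf{#1}}

\title{Economies of Scale Are Undecidable for Synchronized Batches\\
in the Bounded Situation Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Situation Calculus model of manufacturing as a service, a recipe and a
facility are ConGolog programs, and manufacturability is a simulation between
them. We ask how the facility must grow with the size of the order. Let $f(n)$
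be the least number of copies of the facility program that realizes $n$ copies
of the recipe, where copies are anonymous and run under synchronized
concurrency. We assume a known bound, independent of the number of copies, on
the number of objects in use at any time. We show that $f$ is bounded, or
eventually infinite, or lies between $\Omega((\log n)^{1/d})$ and $2^{O(n^d)}$
for some $d$. Both extremes occur for every $d$, and one can decide which of the
three cases holds. We then show that every asymptotic upper bound on $f$ that is
not settled by these three cases is undecidable, even for propositional
theories. This includes whether $f$ is sublinear, at most linear, or
polynomially bounded. Indeed, the instances with $f(n)=(\log n)^{1+o(1)}$ and
those with $f(n)=2^{n^{1+o(1)}}$ are recursively inseparable.
\end{abstract}

\section*{Introduction}

A facility that offers manufacturing as a service must decide, for each order,
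whether its machines can carry out the customer's recipe. De Giacomo et al.\
(2018; 2022) formalize this decision as a simulation between two ConGolog
programs, and prove it decidable for bounded action theories. Their recipe and
their set of machines are both fixed. An order, however, comes with a quantity,
and machines can be added.

The synchronized concurrency operator that they introduce expresses both
things. The program $\delta\sync\cdots\sync\delta$ can be read as a batch of
items moving in lockstep, or as a bank of identical machines. The operator
executes the \emph{union} of the actions of the copies. Thus one operation may
serve many items, while items that take different branches may need different
machines. There is then no reason for the number $f(n)$ of machines needed for
$n$ items to be linear in $n$. Which laws can $f$ obey? Can we tell whether a
facility enjoys economies of scale?

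The closest earlier work varies only one of the two sides. Alechina et al.\
(2019) ask how many resources suffice for a fixed recipe, in a model based on
transducers. Bertrand et al.\ (2019) study games in which one player moves a
population of anonymous tokens in lockstep. They decide whether some population
size lets that player win, and they bound the least such size. Related results
hold for explorable automata (Hazard, Idir, and Kuperberg 2024) and for random
populations (Colcombet, Fijalkow, and Ohlmann 2021; Gimbert, Mascle, and Totzke
2024). In these games the threshold is a single number. When both players have
a population it becomes a function, and to our knowledge its growth has not been
studied.

In this paper we determine exactly which asymptotic upper bounds on $f$ are
decidable. We assume that copies are anonymous and that together they use a
bounded number of objects at a time. First, we show that one can decide whether
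$f$ is bounded, finite but unbounded, or eventually infinite. In the middle
case, $f$ lies between a root of $\log n$ and an exponential of a polynomial
(Theorem~\ref{th:regimes}). Secondly, both extremes occur, as do all power laws
with positive rational exponent (Theorem~\ref{th:rates}). Thirdly,
polylogarithmic and exponential growth are recursively inseparable
(Theorem~\ref{th:insep}). It follows that an asymptotic upper bound is decidable
if and only if it is satisfied by all or by none of the instances in the middle
case (Theorem~\ref{th:budget}). The examples and the undecidability results use
only propositional theories.

We build on two existing techniques. Lemma~\ref{lem:elim} is the capacity
argument of Bertrand et al.\ (2019), put in a form that can be applied to the
two populations in turn. The resulting comparison of two bounds is in the spirit
of regular cost functions (Colcombet 2009). Our amplification by repeated trials
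comes from probabilistic automata (Freivalds 1981; Condon and Lipton 1989;
Gimbert and Oualhadj 2010; see Rote 2024). The undecidability results for those
automata do not apply directly, since here a player may divide its tokens
unevenly and react to the outcome, and tokens are indivisible. We therefore give
a direct reduction from counter machines that tolerates both.

\section*{Situation Calculus and ConGolog}

We recall what we need from De Giacomo et al.\ (2018). A \emph{basic action
theory} (BAT) specifies an initial situation, the preconditions of actions, and
their effects on fluents (Reiter 2001). Actions are \emph{compound}, that is,
they are sets of simple actions executed together. We assume finitely many
fluents, action types and constants, and no other function symbols on objects.
The initial situation, including any situation-independent predicates, is a
finite database. Axioms are first-order and inspect a compound action through
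membership. Hence it is decidable whether an action leads from one finite
database to another, and the answer is invariant under renamings of objects that
fix the constants.

\emph{Programs} are built from finite compound actions and tests $\phi?$ by
sequence ($;$), choice ($\mid$), choice of an argument ($\pi x$), iteration
($^*$), interleaving ($\|$), and synchronized concurrency ($\sync$). We write
$a$ for the compound action $\{a\}$. Each step executes one compound action, and
tests take no step. A program is \emph{final} if it may terminate. In a step of
$\delta_1\sync\cdots\sync\delta_k$, every $\delta_j$ takes a step with some
action $A_j$, ignoring preconditions. The action executed is
$A_1\cup\dots\cup A_k$, and this union must be possible. The composition is
final when every $\delta_j$ is.

An \emph{instance} consists of a recipe $\delta_T$ over a BAT $\mathcal{D}_T$, a
facility program $\delta_S$ over a BAT $\mathcal{D}_S$, and finitely many
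\emph{mapping rules}. The rules assign a program $\delta_A(\vec x)$ over
$\mathcal{D}_S$ to each compound action $A(\vec x)$ of the recipe, and they
define fluents of $\mathcal{D}_T$ by formulas over $\mathcal{D}_S$.

The simulation that defines manufacturability is a game between Target, who runs
the recipe, and System, who runs the facility. System loses at the start of a
round if the recipe is final and the facility is not, or if a mapped fluent
disagrees with its definition. Otherwise Target takes a step, in which tests may
observe the facility. If its action is $A(\vec x)$, System must answer with
finitely many steps whose actions form a complete execution of
$\delta_A(\vec x)$, and it loses if it cannot. The recipe is \emph{realizable}
by the facility if System can avoid losing.

\section*{Modelling Batch Production}

Write $\delta^{(k)}$ for the synchronized composition of $k\ge1$ copies of
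$\delta$. We call the copies of $\delta_T$ \emph{items} and those of $\delta_S$
\emph{machines}. Copies share one situation and use the same action terms, so a
resource index in an action names a kind of machine. In this sense they are
\emph{anonymous}: a theory sees which simple actions occur, but not how many
copies perform them. We assume that the mapping rules cover every compound
action that a batch can execute.

\begin{definition}[Scaling function]
The \emph{scaling function} $f$ of an instance maps $n\ge1$ to the least $m\ge1$
such that $\delta_T^{(n)}$ is realizable by $\delta_S^{(m)}$, and to $\infty$ if
there is no such $m$.
\end{definition}

\begin{example}
Suppose that there are no fluents and that all actions are possible. An item is
cast once, at a time chosen by the customer, and a mould can be used once:
\[
\delta_T=\nm{wait}^*;\nm{cast};\nm{wait}^*,\qquad
\delta_S=\nm{idle}^*;((\nm{pour};\nm{idle}^*)\mid\mathrm{True}?).
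\]
Map $\{\nm{wait}\}$ to $\{\nm{idle}\}$, and the two compound actions containing
$\nm{cast}$ to $\{\nm{pour}\}\mid\{\nm{pour},\nm{idle}\}$. Items cast together
share a mould, but the customer may cast them one at a time, so $f(n)=n$. With
reusable moulds, $\delta_S=(\nm{idle}\mid\nm{pour})^*$, we get $f(n)=1$. With
single-use moulds and $\delta_T=(\nm{wait}\mid\nm{cast})^*$, we get
$f(n)=\infty$.
\end{example}

\begin{definition}[Uniform boundedness]
An instance is \emph{uniformly bounded} by $b$ if, for all $n$ and $m$, every
reachable step of the game between $\delta_T^{(n)}$ and $\delta_S^{(m)}$
involves at most $b$ objects. We count the objects in the action, and those in
the fluents and in all remaining programs before and after the step.
\end{definition}

This is the usual boundedness assumption, with one bound for all $n$ and $m$.
Infinitely many objects may pass through the facility over time. Algorithms
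receive $b$ as part of their input. An instance is \emph{propositional} if it
mentions no objects, in which case it is uniformly bounded by $0$.

\section*{Scaling via Token Games}

By anonymity, the rules of the game depend only on which remaining programs are
present. Their multiplicities matter only because they limit how many different
things the copies can do in one step. We now separate these two aspects.

\subsection*{Token games}

\begin{definition}[Token game]
A \emph{token game} $\G$ is a finite directed multigraph with vertex set $V$ and
an initial vertex. Each vertex is owned by Target ($T$) or System ($S$). For
each player $i$:
\begin{itemize}
\item each vertex $v$ has a nonempty finite set $P_i(v)$ of \emph{places}, which
is a singleton at the initial vertex;
\item each edge from $v$ to $v'$ has finitely many \emph{arcs}, possibly
parallel, from $P_i(v)$ to $P_i(v')$, touching every place on both sides. If $i$
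does not own $v$, these arcs form a bijection.
\end{itemize}
In $\G(n,m)$, Target starts with $n$ tokens on its initial place and System with
$m$. The owner of the current vertex chooses an outgoing edge and sends each of
its tokens along an arc, \emph{using every one of its arcs}. The opponent's
tokens follow the bijection. A player who cannot move loses. System wins an
infinite play iff it lies in the set $W$ of plays that visit Target's vertices
infinitely often.
\end{definition}

\begin{lemma}\label{lem:finite}
From a uniformly bounded instance one can compute a token game $\G$ such that,
for all $n$ and $m$, System wins $\G(n,m)$ iff $\delta_T^{(n)}$ is realizable by
$\delta_S^{(m)}$.
\end{lemma}

\begin{proof}
Let System give its answer one step at a time, advancing the facility and
$\delta_A(\vec x)$ by the same action. It may return the turn whenever the
remainder of $\delta_A(\vec x)$ is final. The objective $W$ says that every
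answer is finite.

We first apply the standard abstraction for bounded theories (cf.\ Calvanese et
al.\ 2018). Let $\Delta_0$ contain the constants, the objects of the initial
situations, and $b$ further objects. Allow only steps whose objects lie in
$\Delta_0$, while quantifiers still range over the whole domain. Consider any
step from a reachable state over $\Delta_0$. It involves at most $b$ objects, so
some renaming that fixes the constants and the objects of that state sends it
into $\Delta_0$. Equality up to renaming is therefore a bisimulation between the
full and the restricted game, and they have the same winner.

Over $\Delta_0$ there are finitely many databases. A single copy or mapping
program also has finitely many remainders, as each instantiates a member of its
finite syntactic closure (De Giacomo et al.\ 2016; 2018). A vertex of $\G$
records the turn, the two databases, the remainder of the mapping program, and
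the \emph{sets} of remainders of the items and of the machines. These two sets
are the places.

A step of a player gives an edge whose arcs are the distinct triples (remainder,
action, next remainder) used by its copies. Whether a set of triples is legal,
and the vertices to which it can lead, depend only on that set and the current
vertex, and can be computed. The copies can perform it iff they can be
distributed over the triples so that each is used. Returning the turn is an edge
with identity arcs. Finally, the conditions checked at the start of a round
depend only on the vertex. We make the vertices that violate them dead ends
owned by System.
\end{proof}

Each $\G(n,m)$ is a finite B\"uchi game. The edges available to a player depend
only on the vertex and on its own tokens, and an extra token can always
accompany another one. So more tokens never hurt their owner. Consequently $f$
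is nondecreasing, and System wins $\G(n,m)$ iff $m\ge f(n)$.

\subsection*{Eliminating a population}

Fix $\G$. Let $d$ bound the sizes of the sets $P_i(v)$, and let $D$ bound the
number of arcs leaving a place along one edge. We write $*$ instead of a number
of tokens for a player who has no tokens and may choose any edge. For example,
$\G(n,*)$ is a finite arena with at most $|V|(n+1)^d$ vertices. For a set $L$ of
infinite edge sequences of $\G$, a player \emph{wins with objective $L$} if it
can ensure that it is never stuck and that every infinite play lies in $L$.

We use the following standard facts (Gr\"adel, Thomas, and Wilke 2002). Every
$\omega$-regular language has a computable deterministic parity automaton.
Finite parity games are positionally determined, and their winner is computable.

Consider a finite or infinite play through vertices $v_0,v_1,\dots$. A sequence
of sets $U_t\subseteq P_i(v_t)$ is \emph{closed} if every arc that ends in
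$U_{t+1}$ starts in $U_t$. It \emph{leaks} at time $t$ if some arc starts in
$U_t$ and ends outside $U_{t+1}$. Let $\Fin_i$ be the set of infinite plays in
which every closed sequence for player $i$ leaks finitely often. This is the
finite capacity condition of Bertrand et al.\ (2019), stated for the complements
of their accumulators. It is $\omega$-regular, since a B\"uchi automaton can
guess a closed sequence that leaks infinitely often.

\begin{lemma}\label{lem:elim}
For each player $i$ and $\omega$-regular objective $L$, one can compute an
integer $c$ with the following property. Let $H$ be an arena obtained from $\G$
by giving $*$ to $i$, and a number or $*$ to the opponent. Let $|H|$ be its
number of vertices, and let $H[k]$ be the arena in which $i$ has $k$ tokens
instead. The following are equivalent:
\begin{enumerate}
\item[(a)] $i$ wins $H[k]$ with objective $L$ for some $k$;
\item[(b)] $i$ wins $H$ with objective $L\cap\Fin_i$;
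\item[(c)] $i$ wins $H[k]$ with objective $L$ for every $k\ge2^{c|H|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (c) implies (a). Given (a), player $i$ plays in $H$ with $k$ imaginary
tokens. Along a closed sequence, the number of tokens in $U_t$ never increases,
and it decreases at each leak. So there are at most $k$ leaks, and (b) holds.

Assume (b). Take a deterministic parity automaton for $L\cap\Fin_i$. Its number
$K$ of states does not depend on $H$. Let $\sigma$ be a positional winning
strategy on its product with $H$, and put $\ell=K|H|2^d$. Along a finite play
that follows $\sigma$, a closed sequence leaks at most $\ell$ times. Otherwise
there are leak times $t<t'$ with the same product vertex and with $U_t=U_{t'}$.
Repeating the segment from $t$ to $t'$ forever would give a play that follows
$\sigma$ and is not in $\Fin_i$.

Now let $k\ge(2D)^{\ell+1}$. Player $i$ follows $\sigma$ and divides the tokens
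of each place as evenly as possible among its arcs. We show by induction on $t$
that each of its places holds at least $D$ tokens at time $t$, so that the next
move is legal. This holds at time $0$. By the induction hypothesis, before time
$t$ a place with $x$ tokens sends at least $\lfloor x/D\rfloor\ge x/(2D)$ of
them along each of its arcs.

Fix a place $p$ at time $t$. For $s\le t$, let $U_s$ be the set of places at
time $s$ from which a path of arcs leads to $p$. This sequence is closed, and
$U_0$ holds all $k$ tokens. The number of tokens in $U_s$ changes only at leaks.
At a leak it falls by a factor of at most $2D$, because each place of $U_s$ has
an arc into $U_{s+1}$. Hence $p$ holds at least $k/(2D)^\ell\ge D$ tokens. This
proves (c) for any $c\ge(K2^d+1)\log_2(2D)$.
\end{proof}

\subsection*{Three regimes}

We call an instance, and its scaling function $f$, \emph{flat} if $f$ is bounded
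by an integer, \emph{growing} if $f$ is finite and unbounded, and \emph{capped}
if $f(n)=\infty$ for some $n$, and hence for all larger $n$. The two orders in
which the populations can be eliminated give the two tests that separate these
regimes.

\begin{theorem}\label{th:regimes}
Given a uniformly bounded instance, one can decide whether it is flat, growing
or capped, and one can compute $f(n)$ for each $n$. If it is growing, then for a
computable $d$,
\[
f(n)=\Omega\big((\log n)^{1/d}\big)\qquad\text{and}\qquad f(n)\le2^{O(n^d)}.
\]
\end{theorem}

\begin{proof}
Let $\G$ be given by Lemma~\ref{lem:finite}, and let $c$ be large enough for
each use of Lemma~\ref{lem:elim} below.

We first eliminate System's tokens. By Lemma~\ref{lem:elim}, $f(n)<\infty$ iff
System wins $\G(n,*)$ with objective $W\cap\Fin_S$, and in that case
\begin{equation}\label{eq:upper}
f(n)\le2^{c|V|(n+1)^d}.
\end{equation}
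This gives the upper bound, and $f(n)$ is computed by solving finitely many
finite games. By determinacy, the instance is capped iff, for some $n$, Target
wins $\G(n,*)$ with the complementary objective. By Lemma~\ref{lem:elim} for
Target, this holds iff
\[
\text{Target wins $\G(*,*)$ with objective }\Fin_T\setminus(W\cap\Fin_S),
\]
which is decidable.

Next we eliminate Target's tokens first. Fix $m$. Some $n$ has $f(n)>m$ iff
Target wins $\G(n,m)$ for some $n$. By Lemma~\ref{lem:elim}, this holds iff
Target wins $\G(*,m)$ with objective $\Fin_T\setminus W$, and in that case
\begin{equation}\label{eq:lower}
f(n)>m\quad\text{for all }n\ge2^{c|V|(m+1)^d}.
\end{equation}
The instance is flat iff, for some $m$, System wins $\G(*,m)$ with the
complementary objective. By Lemma~\ref{lem:elim} for System, this holds iff
\[
\text{System wins $\G(*,*)$ with objective }\Fin_S\setminus(\Fin_T\setminus W),
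\]
which is again decidable. If the instance is growing, \eqref{eq:lower} holds for
every $m$. Taking $m=f(n)$ gives $n<2^{c|V|(f(n)+1)^d}$, which is the lower
bound.
\end{proof}

For example, no uniformly bounded instance needs $\Theta(\log\log n)$ machines,
and none needs $2^{2^n}$.

\section*{Constructing Scaling Laws}

To obtain a given law, we let the two populations run down separately and ask
which lasts longer. We describe each of them in a small language that compiles
into ConGolog.

\begin{definition}[Pile program]
A \emph{pile program} $P$ is a finite flowchart over finitely many piles of
tokens, played by an \emph{owner} against a \emph{rival}. All tokens start in a
designated pile. There are four kinds of instruction:
\begin{itemize}
\item \op{split} $X$ into $X_1,\dots,X_r$: the owner removes all tokens from $X$
and adds each to a listed pile of its choice. The list may include $X$, and some
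piles may receive nothing. For $r=1$ we write $X\to X_1$;
\item \op{check} $X$: the execution ends if $X$ is empty;
\item a binary branch, resolved by a specified player;
\item \op{tick}.
\end{itemize}
We require every execution to end at a failed check. The \emph{lifetime}
$R_P(k)$ is the largest number of ticks that the owner can force with $k$
tokens.
\end{definition}

The game is finite, so the rival can prevent more than $R_P(k)$ ticks. Extra
tokens cannot make a check fail, so $R_P$ is nondecreasing.

\begin{lemma}\label{lem:race}
From pile programs $P$ and $Q$ one can compute a propositional instance with
\[
f(n)=\min\{m\ge1: R_Q(m)\ge R_P(n)\}.
\]
\end{lemma}

\begin{proof}
In the \emph{race} of $P$ against $Q$, Target owns $P$ with $n$ tokens, System
owns $Q$ with $m$ tokens, and each is the other's rival. The programs take turns
running to their next tick, starting with $P$. The first owner to fail a check
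loses. Each player can play optimally in both programs at once, so System wins
iff $R_Q(m)\ge R_P(n)$.

We encode tokens by copies. Each theory has its own simple actions $\nm{in}_p$,
$\nm{out}_p$, $a_p$, $b_p$ for each pile $p$ of its program. The facility also
has a simple action $\nm{say}_A$ for each nonempty set $A$ of Target's simple
actions. Let $\nm{say}$ be the choice among all the $\nm{say}_A$. Writing $\sum$
for finite choice, put
\begin{align*}
\delta_T&=\Big(\sum\nolimits_p\big(\nm{in}_p;(a_p\mid b_p)^*;\nm{out}_p\big)\Big)^*;\mathrm{False}?,\\
\delta_S&=\Big(\nm{say}\mid\sum\nolimits_p\big(\nm{in}_p;(a_p\mid b_p\mid\nm{say})^*;\nm{out}_p\big)\Big)^*.
\end{align*}
A copy in pile $p$ can stay there by $a_p$ or $b_p$, or leave by $\nm{out}_p$. A
copy outside all piles can enter any pile. A machine can always perform any
$\nm{say}_A$ without moving.

Each event of the race becomes one or two steps of one player, with a condition
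on that player's compound action $A$. Let $\mathbf a$ be the set of all its
actions $a_p$, and $\mathbf b$ the set of all its actions $b_p$.
\begin{itemize}
\item Initially, each player performs $\{\nm{in}_p\}$ for its designated pile
$p$.
\item For a split of $X$ into $X_1,\dots,X_r$, the owner first performs some
$A\subseteq(\mathbf a\setminus\{a_X\})\cup\{\nm{out}_X\}$, and then some
$A\subseteq\mathbf a\cup\{\nm{in}_{X_1},\dots,\nm{in}_{X_r}\}$.
\item For a check of $X$, the owner performs some $A$ with
$a_X\in A\subseteq\mathbf a$.
\item At a branch, the specified player signals its choice by performing
$A\subseteq\mathbf a$ or $A\subseteq\mathbf b$.
\item For a tick, the owner performs some $A\subseteq\mathbf a$.
\end{itemize}
Between two consecutive steps of one player, insert a step
$A\subseteq\mathbf a$ of the other. The players then alternate, starting with
Target. Steps that meet these conditions move the copies exactly as the race
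moves its tokens. The player to move has such a step except at a failed check.

A deterministic finite automaton reading the compound actions can track the
control state of the race and test the conditions. At the first violation it
enters a sink, which is $\nm{ok}$ if Target is at fault and $\nm{fail}$ if
System is. Let $\mathcal{D}_T$ have no fluents, let $\mathcal{D}_S$ have one
propositional fluent for each state of the automaton, and let all actions be
possible. The successor state axioms feed the automaton $A$ when the facility
executes $\{\nm{say}_A\}$. They feed it $A'$ when the facility executes a
compound action $A'$ containing no $\nm{say}$ action. The mapping rules are
\[
A\ \leftrightarrow\ \{\nm{say}_A\};\Big(\sum\nolimits_{A'}A'\Big);\neg\nm{fail}?,
\]
where $A'$ ranges over the nonempty compound actions of this second kind.

The recipe is never final and has no fluents, so System loses only if it cannot
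answer. It cannot answer by a violation of its own. After a violation by Target
it can answer forever. Hence System wins the simulation game iff it wins the
race.
\end{proof}

We use two macros, in which auxiliary piles are empty before and after use.
\begin{itemize}
\item $\op{pay}(X)$: split $X$ into $X$ and an auxiliary pile $Z$, check $Z$,
and move $Z$ to a pile $\nm{Scrap}$. To continue, the owner must give up at
least one token of $X$.
\item $\op{shrink}(X,r)$: the owner splits $X$ into $r$ auxiliary piles. The
rival selects one to become $X$, and the others are moved to a pile
$\nm{Pool}$.
\end{itemize}
If $X$ has size $x$ before a shrink, the rival can make the new size at most
$x/r$, or at least $x/r$, as it prefers. By splitting evenly, the owner makes it
differ from $x/r$ by less than $1$.

The program $\nm{Lin}$, which repeats ``$\op{pay}(X)$; \op{tick}'', has lifetime
$k$. For $r\ge2$, the program $\nm{Log}_r$, which repeats ``$\op{shrink}(X,r)$;
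\op{check} $X$; \op{tick}'', has lifetime $\lfloor\log_r k\rfloor$ for $k\ge1$.
Gadgets with logarithmic and polynomial running times also appear in Bertrand et
al.\ (2019).

Lifetimes can be multiplied by nesting. In $P\otimes Q$ the owner splits its
tokens into two groups, which use disjoint piles. It runs $P$ on the first
group, with each tick replaced by a call of $Q$ on the second. The owner may end
a call at its start or after any of its ticks. The whole second group then
returns to the initial pile of $Q$. Both players can play optimally in $P$ and
in each call separately, so
$R_{P\otimes Q}(k)=\max_{k_1+k_2=k}R_P(k_1)R_Q(k_2)$. For the $j$-fold nesting
$P^j$ we obtain
\begin{equation}\label{eq:nest}
R_P(\lfloor k/j\rfloor)^j\ \le\ R_{P^j}(k)\ \le\ R_P(k)^j.
\end{equation}

\begin{theorem}\label{th:rates}
Let $\alpha>0$ be rational and let $r,s\ge2$ be integers. Each of the following
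is the growth rate of the scaling function of some propositional instance:
\[
\Theta\big((\log n)^\alpha\big),\quad\Theta(n^\alpha),\quad
2^{\Theta((\log n)^\alpha)},\quad2^{\Theta(n^\alpha)},\quad
\Theta\big(n^{\log s/\log r}\big).
\]
\end{theorem}

\begin{proof}
Write $\alpha=p/q$. Apply Lemma~\ref{lem:race} and \eqref{eq:nest}, taking
$(P,Q)$ to be, respectively,
$(\nm{Log}_2^p,\nm{Lin}^q)$, $(\nm{Lin}^p,\nm{Lin}^q)$,
$(\nm{Log}_2^p,\nm{Log}_2^q)$, $(\nm{Lin}^p,\nm{Log}_2^q)$ and
$(\nm{Log}_r,\nm{Log}_s)$.
\end{proof}

In particular, both bounds of Theorem~\ref{th:regimes} are attained for every
exponent $d$.

\section*{Recognizing Scaling Laws}

We now construct a pile program whose lifetime is almost linear if a given
counter machine halts, and logarithmic otherwise. A halting computation first
gives the owner a small advantage in the ratio between two piles. Two rounds of
amplification then turn this into an advantage whose exponent does not depend on
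the length of the computation.

\subsection*{Duels}

A \emph{fragment} is a flowchart with an entry and an exit, and without checks
or ticks. It need not terminate. A \emph{duel} is a fragment whose net effect is
to move some tokens from two piles $X$ and $Y$ to $\nm{Pool}$. We write $x,y$
for the sizes of $X,Y$ at entry and $x',y'$ for their sizes at exit.

\begin{definition}[Blocked and biased duels]
A duel is \emph{blocked} if, whenever $x\le y$, the rival can ensure that
$x'\le y'$ if the duel terminates. For $0<\lambda\le1$ and $0<\rho<1$, it is
\emph{$(\lambda,\rho)$-biased} if there is a constant $C\ge1$ such that, for all
$x$ and $y$, the owner can force termination within $C$ instructions with
\[
x'\ge\mu x-C\qquad\text{and}\qquad y'\le\rho\mu y+C
\]
for some $\mu\in[\lambda,1]$, which may depend on the play.
\end{definition}

A \emph{two-counter machine} is deterministic and starts with counters
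$c_1=c_2=0$. An instruction increments a counter, or branches on whether a
counter is zero and decrements it if it is not, or halts. Every recursively
enumerable set many-one reduces to the halting problem for these machines
(Minsky 1967).

\begin{lemma}\label{lem:duel}
From a two-counter machine $M$ one can compute a duel $E_M$ that is blocked if
$M$ does not halt, and is $(\lambda,5/8)$-biased for some $\lambda$ if $M$
halts.
\end{lemma}

\begin{proof}
The owner first splits $X$ into five piles $X_0,X_1^+,X_1^-,X_2^+,X_2^-$. The
flowchart then follows the control of $M$. Tests are handled by claims and
challenges, as is usual in games with counters. At a test of $c_i$, the owner
claims ``zero'' or ``positive'', and the rival accepts or challenges the claim.

Call each increment and each accepted test a \emph{stage}. Suppose that a stage
changes the counters by $(u_1,u_2)\in\{-1,0,1\}^2$, according to the claim if it
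is a test. It then executes
\[
\op{shrink}(Y,8),\quad\op{shrink}(X_0,8),\quad
\op{shrink}(X_i^+,8^{1-u_i}),\quad\op{shrink}(X_i^-,8^{1+u_i})\qquad(i=1,2).
\]
There are three ways to exit:
\begin{itemize}
\item if ``$c_i$ is positive'' is challenged, keep $X_i^+$;
\item if ``$c_i$ is zero'' is challenged, keep $X_i^-$ and execute
$\op{shrink}(Y,8)$;
\item if the halting instruction is reached, keep $X_0$ and execute
$\op{shrink}(Y,8)$.
\end{itemize}
The kept pile becomes $X$, and the other four are moved to $\nm{Pool}$.

Define the \emph{scale} of a pile as the product of $1/r$ over the shrinks by
$r$ applied to it. Suppose that $t$ stages have been executed and that all
accepted claims were true. Then $Y$ and $X_0$ have scale $8^{-t}$, and $X_i^\pm$
has scale $8^{-t\pm c_i}$, where $c_1,c_2$ are the counter values of $M$ after
$t$ steps. Suppose that the duel now exits, and let $\theta$ be the final scale
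of $Y$. The kept pile has scale $8^g\theta$, where $g$ is $c_i$, $1-c_i$ and $1$
in the three cases respectively. Thus $g\le0$ if a false claim was challenged,
and $g\ge1$ otherwise.

Suppose that $M$ does not halt. The rival selects a largest part when $Y$ is
shrunk and a smallest part in all other shrinks. It challenges the first false
claim and no other. The duel can then exit only with $g\le0$. So $x\le y$
implies $x'\le\theta x\le\theta y\le y'$.

Suppose that $M$ halts after $t^*$ steps. The owner makes true claims and always
splits evenly. The duel exits within $t^*$ stages, with $g\ge1$. Since scales
are at most $1$, we have $8^{-t^*-1}\le\theta\le1/8$. Each split contributes a
rounding error smaller than $1$. Hence $x'\ge(8\theta/5)x-C$ and
$y'\le\theta y+C$, for a constant $C$ depending only on $M$. Take
$\mu=8\theta/5$ and $\lambda=8^{-t^*}/5$.
\end{proof}

\subsection*{Amplification}

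A \emph{filter} is a fragment that distributes the tokens of an input pile over
two piles $\nm{Good}$ and $\nm{Bad}$. It is \emph{blocked} if the rival can
ensure that $|\nm{Good}|\le|\nm{Bad}|$ if it terminates.

For a duel $E$, we define a filter $\Amp(E)$, which has its own copies of the
piles $X$, $Y$, $\nm{Pool}$, $\nm{Good}$ and $\nm{Bad}$. It moves its input to
$\nm{Pool}$. The owner then runs as many \emph{trials} as it likes, each as
follows:
\begin{enumerate}
\item the owner splits $\nm{Pool}$ in two, and the rival decides which part
becomes $X$ and which becomes $Y$;
\item the owner runs $E$ as many times as it likes, possibly zero;
\item $X\to\nm{Good}$ and $Y\to\nm{Bad}$.
\end{enumerate}
After the last trial, $\nm{Pool}\to\nm{Bad}$.

\begin{lemma}\label{lem:amp}
If $E$ is blocked, so is $\Amp(E)$. Suppose instead that $E$ is
$(\lambda,\rho)$-biased with constant $C$. Then for all integers $N,T\ge1$ and
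every input size $z$, the owner can force $\Amp(E)$ to terminate within $O(CNT)$
instructions with
\[
|\nm{Bad}|\le\big(\rho^T+e^{-N\lambda^T/2}\big)z+6CNT.
\]
\end{lemma}

\begin{proof}
If $E$ is blocked, the rival makes the smaller part $X$ and maintains
$|X|\le|Y|$. No trial then adds more to $\nm{Good}$ than to $\nm{Bad}$.

If $E$ is biased, the owner runs $N$ trials. In each it splits evenly and runs
$E$ exactly $T$ times. Put $C'=CT+1$, and consider a trial that starts with $w$
tokens in $\nm{Pool}$. Let $\nu\in[\lambda^T,1]$ be the product of its $T$
values of $\mu$. Earlier errors are multiplied only by factors at most $1$, so
the final sizes $x,y$ of $X,Y$ satisfy
\[
x\ge\nu w/2-C',\qquad y\le\rho^T\nu w/2+C'.
\]
Hence $y\le\rho^Tx+2C'$. The values of $x$ over all trials sum to at most $z$,
so the trials add at most $\rho^Tz+2C'N$ tokens to $\nm{Bad}$. The trial also
leaves at most $w-x\le(1-\lambda^T/2)w+C'$ tokens in $\nm{Pool}$. So at most
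$e^{-N\lambda^T/2}z+C'N$ remain there after $N$ trials. Add the two bounds and
use $C'\le2CT$.
\end{proof}

\begin{lemma}\label{lem:life}
From a two-counter machine $M$ one can compute a pile program $P_M$ whose
lifetime is $k^{1-o(1)}$ if $M$ halts, and $\Theta(\log k)$ otherwise.
\end{lemma}

\begin{proof}
Let $F=\Amp(E_M)$. Define a second duel $E'$ as follows. It applies $F$ to $X$
and keeps the good tokens as $X$. It then applies $F$ to $Y$ and keeps the
\emph{bad} tokens as $Y$. The other tokens go to the pool of $E'$. Let
$F'=\Amp(E')$.

In $P_M$, the owner splits its $k$ tokens into $\nm{Stock}$ and $\nm{Clock}$,
and repeats
\[
\text{apply $F'$ to $\nm{Stock}$};\quad\nm{Good}\to\nm{Stock};\quad
\nm{Bad}\to\nm{Scrap};\quad\op{check}\ \nm{Stock};\quad\op{tick}.
\]
We insert $\op{pay}(\nm{Clock})$ before every instruction of this loop,
including those inside $F'$. Every execution is therefore finite, and
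$R_{P_M}(k)\le k$.

Suppose that $M$ does not halt. By Lemmas~\ref{lem:duel} and~\ref{lem:amp}, $F$
is blocked. In $E'$ the rival can thus ensure $x'\le x/2$ and $y'\ge y/2$. So
$E'$ is blocked, and so is $F'$. The rival can then remove at least half of
$\nm{Stock}$ in every iteration, which gives $R_{P_M}(k)\le\log_2k$. Conversely,
the owner can start with an even split and, in each iteration, run one evenly
split trial without calling $E'$. This keeps half of $\nm{Stock}$, rounded down,
at a constant cost to $\nm{Clock}$. So $R_{P_M}(k)=\Omega(\log k)$.

Suppose that $M$ halts, and fix $\gamma\in(0,1)$. The constants below depend on
$M$ and $\gamma$. Let $\varepsilon=\min\{1/4,\,1-2^{-\gamma}\}$. Apply
Lemma~\ref{lem:amp} to $E_M$, choosing first $T$ and then $N$ as large enough
constants. The owner can then finish $F$ in $O(1)$ instructions with
$|\nm{Bad}|\le\varepsilon z+O(1)$. In $E'$ it therefore obtains
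\[
x'\ge2^{-\gamma}x-O(1),\qquad y'\le y/4+O(1)\le\tfrac12\,2^{-\gamma}y+O(1).
\]
So $E'$ is $(2^{-\gamma},1/2)$-biased.

Now apply Lemma~\ref{lem:amp} to $E'$, with $T=\lceil\log_2k\rceil$ and
$N=\lceil2T\,2^{\gamma T}\rceil$. The coefficient of $z$ is at most
$2^{-T}+e^{-T}\le2/k$, and $z\le k$. So the owner can finish $F'$ with both
$|\nm{Bad}|$ and the number of instructions in $O(NT)=O(k^\gamma\log^2k)$. Let
it start with an even split and pay one token per instruction. Each iteration
then costs $O(k^\gamma\log^2k)$ tokens of $\nm{Stock}$ and of $\nm{Clock}$,
whence $R_{P_M}(k)=\Omega(k^{1-\gamma}/\log^2k)$. The program $P_M$ does not
depend on $\gamma$, and $\gamma$ was arbitrary.
\end{proof}

\subsection*{The decidable upper bounds}

We give one such program to each player.

\begin{theorem}\label{th:insep}
Fix a rational $\alpha>0$. There is no algorithm that terminates on all growing
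propositional instances, accepts those with $f(n)=(\log n)^{\alpha+o(1)}$, and
rejects those with $f(n)=2^{n^{\alpha+o(1)}}$.
\end{theorem}

\begin{proof}
Write $\alpha=p/q$. Fix disjoint recursively enumerable sets $J$ and $J'$ such
that no decidable set contains $J$ and is disjoint from $J'$. From a number $e$,
compute two-counter machines $M$ and $M'$ such that $M$ halts iff $e\in J$, and
$M'$ halts iff $e\in J'$. Apply Lemma~\ref{lem:race} to $P=(P_{M'})^p$ and
$Q=(P_M)^q$. By Lemma~\ref{lem:life} and \eqref{eq:nest}, both lifetimes are
finite and unbounded. So the resulting instance is growing for every $e$.

If $e\in J$, then $R_P(n)=\Theta((\log n)^p)$ and $R_Q(m)=m^{q-o(1)}$, so
$f(n)=(\log n)^{\alpha+o(1)}$. If $e\in J'$, then $R_P(n)=n^{p-o(1)}$ and
$R_Q(m)=\Theta((\log m)^q)$, so $\log_2f(n)=n^{\alpha+o(1)}$. An algorithm as in
the statement would therefore give a decidable set separating $J$ from $J'$.
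\end{proof}

It remains to say what we mean by an asymptotic upper bound in general. For
functions from the positive integers to $[0,\infty]$, write $h=O(g)$ if there is
a $C>0$ such that $h(n)\le Cg(n)$ for all large $n$.

\begin{definition}[Budget]
A \emph{budget} is a set $\B$ of such functions for which $g\in\B$ and $h=O(g)$
imply $h\in\B$.
\end{definition}

Examples are the classes $O(g)$ and $o(g)$, for any positive $g$, and the class
of polynomially bounded functions. We make no computability assumption on $\B$.

\begin{theorem}\label{th:budget}
Let $\B$ be a budget. It is decidable whether the scaling function of a
uniformly bounded instance lies in $\B$ if and only if $\B$ contains all, or
none, of the growing scaling functions of such instances. In every other case
the problem is undecidable already for growing propositional instances.
\end{theorem}

\begin{proof}
Any two flat scaling functions are $O(\cdot)$ of each other, and so are any two
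capped ones. If $\B$ contains all or none of the growing ones, membership
therefore depends only on the regime, and Theorem~\ref{th:regimes} decides it.

Otherwise there are growing scaling functions $f_1\in\B$ and $f_2\notin\B$. By
Theorem~\ref{th:regimes}, there is an integer $d\ge1$ with
$f_1(n)=\Omega((\log n)^{1/d})$ and $f_2(n)\le2^{O(n^d)}$. By
Theorem~\ref{th:insep}, it suffices to find a rational $\alpha>0$ such that $\B$
contains every function of the form $(\log n)^{\alpha+o(1)}$ and none of the
form $2^{n^{\alpha+o(1)}}$.

Suppose that $\B$ contains $(\log n)^j$ for every $j$. Take $\alpha=d+1$.
Functions of the first form lie in $\B$. A function $f$ of the second form
satisfies $f_2=O(f)$, so it is not in $\B$.

Suppose instead that $(\log n)^j\notin\B$ for some $j$. Take $\alpha=1/(d+1)$.
Functions of the first form are $O(f_1)$, so they lie in $\B$. A function $f$ of
the second form satisfies $(\log n)^j=O(f)$, so it is not in $\B$.
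\end{proof}

By Theorem~\ref{th:rates}, each of the budgets $O(\log n)$, $o(n)$, $O(n)$,
$n^{O(1)}$ and $2^{O(n)}$ contains some growing scaling functions and omits
others. All of them are therefore undecidable. In particular, one cannot decide
whether the number of machines per item tends to zero.

\section*{Conclusions}

For anonymous synchronized copies of uniformly bounded programs, a facility can
compute how many machines a given batch needs. It can also decide whether every
batch can be served, and whether one fixed bank of machines serves them all. No
further asymptotic upper bound on the number of machines is decidable, even
without data. We have not characterized the growing scaling functions
themselves, and it would be interesting to know which real exponents occur in
their power laws. Our results also do not address items that are interleaved
instead of synchronized, and the decidability results do not cover batches in
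which every item carries its own identifier.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alechina, N.; Br\'azdil, T.; De Giacomo, G.; Felli, P.; Logan, B.; and Vardi,
M.~Y. 2019. Unbounded orchestrations of transducers for manufacturing. In
\emph{AAAI}.

Bertrand, N.; Dewaskar, M.; Genest, B.; Gimbert, H.; and Godbole, A.~A. 2019.
Controlling a population. \emph{Logical Methods in Computer Science} 15(3).

Calvanese, D.; De Giacomo, G.; Montali, M.; and Patrizi, F. 2018. First-order
$\mu$-calculus over generic transition systems and applications to the situation
calculus. \emph{Information and Computation} 259.

Colcombet, T. 2009. The theory of stabilisation monoids and regular cost
functions. In \emph{ICALP}.

Colcombet, T.; Fijalkow, N.; and Ohlmann, P. 2021. Controlling a random
population. \emph{Logical Methods in Computer Science} 17(4).

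Condon, A., and Lipton, R.~J. 1989. On the complexity of space bounded
interactive proofs. In \emph{FOCS}.

De Giacomo, G.; Lesp\'erance, Y.; Patrizi, F.; and Sardina, S. 2016. Verifying
ConGolog programs on bounded situation calculus theories. In \emph{AAAI}.

De Giacomo, G.; Felli, P.; Logan, B.; Patrizi, F.; and Sardina, S. 2018.
Situation calculus for synthesis of manufacturing controllers. arXiv preprint.

De Giacomo, G.; Felli, P.; Logan, B.; Patrizi, F.; and Sardi\~na, S. 2022.
Situation calculus for controller synthesis in manufacturing systems with
first-order state representation. \emph{Artificial Intelligence} 302:103598.

Freivalds, R. 1981. Probabilistic two-way machines. In \emph{MFCS}.

Gimbert, H.; Mascle, C.; and Totzke, P. 2024. Optimally controlling a random
population. arXiv:2411.15181.

Gimbert, H., and Oualhadj, Y. 2010. Probabilistic automata on finite words:
Decidable and undecidable problems. In \emph{ICALP}.

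Gr\"adel, E.; Thomas, W.; and Wilke, T., eds. 2002. \emph{Automata, Logics, and
Infinite Games}. LNCS 2500. Springer.

Hazard, E.; Idir, O.; and Kuperberg, D. 2024. Explorable parity automata.
arXiv:2410.23187.

Minsky, M. 1967. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall.

Reiter, R. 2001. \emph{Knowledge in Action}. MIT Press.

Rote, G. 2024. Probabilistic finite automaton emptiness is undecidable.
arXiv:2405.03035.

\endgroup
\end{document}
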